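\documentclass[final]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{lemma}{\textbf{Lemma}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bQ}{\beta_{\mathrm{Q}}}
\newcommand{\bM}{\beta_{\mathrm{M}}}

\begin{document}

\title{Approximate Separation for Broadcasting Memoryless Sources under Quadratic or Metric Distortion, Uniformly in the Number of Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the loss caused by separating source and channel coding when a memoryless source is sent over an arbitrary memoryless broadcast channel to $K$ users who share one distortion measure. For every finite-variance source under squared error, separation with $1+\epsilon$ times the bandwidth comes within a factor $1+1/\epsilon$ of the distortions of every joint code, and no factor below $1/\epsilon$ has this property. For sources with a finite $p$-th moment in a metric space, with the $L^p$ norm of the distance as distortion, the best such factor is $\Theta(1/\epsilon)$ as $\epsilon\to0$. These factors do not depend on the source, its dimension, the channel, or $K$. We determine the whole worst-case tradeoff to within absolute constants. In particular, coming within a factor $1+\delta$ of the joint distortions takes $\Theta(\log\frac1\delta)$ times the bandwidth under squared error, and $\Theta(\frac1\delta\log\frac1\delta)$ times under general metrics. No uniform bound holds without the triangle inequality. The results extend to independent sources multicast over memoryless networks with relays and feedback.
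\end{abstract}

\begin{IEEEkeywords}
Broadcast channel, joint source-channel coding, metric distortion, source-channel separation, successive refinement.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

On a point-to-point link, a source can be reduced to bits before transmission at no asymptotic cost \cite{Shannon}. This fails once several users want the same source at different qualities. For a Gaussian source on a Gaussian broadcast channel of the same bandwidth, uncoded transmission \cite{Goblick} is optimal for all users at once, whereas layered digital transmission is not. Since practical systems are nevertheless built around layered bitstreams, one would like to know how much any joint code can gain over them.

Tian, Diggavi and Shamai \cite{TDS} gave an answer for the Gaussian source: on every broadcast channel with $K$ users, separation is within a factor $K$ of the optimal distortions. They built on the two-user converse of Reznic, Feder and Zamir \cite{RFZ} and on the work of Avestimehr, Caire and Tse \cite{ACT}, who treated independent Gaussian sources in networks and also obtained a factor linear in the number of nodes. Tian, Chen, Diggavi and Shamai \cite{TCDS} considered non-Gaussian sources under difference distortion measures. Their guarantee is additive: under squared error, separation matches joint coding if a genie supplies half a bit per sample for each additional user. For degraded channels, Mendlovic and Feder \cite{MF} obtained a multiplicative rate guarantee that stays positive as users are added. Our lower bounds show that such a guarantee, at unchanged distortions, cannot be uniform over channels.

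The guarantees of \cite{TDS,ACT,TCDS} weaken as the audience grows, and they rely on additive noise. An additive gap per sample also says little about high-dimensional sources coded at a small fraction of a bit per sample. It has thus remained unclear whether approximate separation is a general principle or a feature of a few sources with few users.

In this work we show that it is a general principle, provided the loss is measured in two coordinates. We allow the separated scheme $\beta$ times the bandwidth of the joint code and $\alpha$ times its distortions. We then ask which pairs $(\alpha,\beta)$ suffice for all memoryless sources, all memoryless channels and all $K$ at once. Under squared error, for sources of finite variance, it is enough that
\begin{align}
\frac1\alpha+\frac1\beta\le 1. \label{eqn:conjugate}
\end{align}
For each $\beta$, this gives the least possible $\alpha$ to within an additive $1$. Under an arbitrary metric, for sources with the corresponding moment, every $\alpha>1$ still works with some finite $\beta$, and every $\beta>1$ with some finite $\alpha$. In both cases we find the least overhead $\beta-1$ to within absolute constant factors for all $\alpha>1$. The two tradeoffs have the same order for large $\alpha$, but differ exponentially as $\alpha\to1$.

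As in \cite{TDS,ACT,TCDS}, we regard a given joint code as a channel and run a superposition code over it. Khezeli and Chen \cite{KC} and Yu, Li and Li \cite{YLL} have given necessary conditions of this kind with general auxiliary variables. The difficulty is to find auxiliary variables that lose only a small \emph{fraction} of their information, whatever the joint code does.

Under squared error we use Gaussian observations of the source, as in \cite{TDS,LB}, and compare the source and channel rates through the I-MMSE relation \cite{GSV}. Such observations have also been used for progressive compression \cite{OZ,Theis}. A general metric space has no additive noise, so there we use conditional rate-distortion test channels at scales chosen by a pigeonhole argument. The form of the result was suggested by a theorem of Mendel and Naor \cite{MN}: every compact metric space has a subset that retains a fraction $1-\epsilon$ of its Hausdorff dimension and is within a factor $O(1/\epsilon)$ of an ultrametric. We do not use that theorem.

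Section \ref{sec:definition} defines the problem and reviews two tools. Section \ref{sec:main} states the results for broadcast channels, and Section \ref{sec:proof} proves them. Networks are treated in Section \ref{sec:network}, and Section \ref{sec:conclusion} lists what remains open.

\section{Problem Definition and Review}
\label{sec:definition}

Information is measured in nats, and $U^j$ stands for $(U_1,\ldots,U_j)$. The source $S(1),S(2),\ldots$ is i.i.d.\ and is reconstructed in its own space. We consider two classes of problems.

In the \emph{quadratic} class, $S$ takes values in a separable real Hilbert space and $\E\|S\|^2<\infty$. The distortion of a reconstruction $\hat S^m$ is
\begin{align*}
\frac1m\sum_{t=1}^m\E\|S(t)-\hat S(t)\|^2 .
\end{align*}
In the \emph{metric} class, $S$ takes values in a complete separable metric space $(\mathcal X,d)$. An exponent $1\le p<\infty$ is given, and $\E\, d(S,x)^p<\infty$ for some $x\in\mathcal X$. The distortion is
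\begin{align*}
\Big(\frac1m\sum_{t=1}^m\E\, d(S(t),\hat S(t))^p\Big)^{1/p}.
\end{align*}

The broadcast channel is memoryless, has $K$ outputs, and has arbitrary standard Borel alphabets. It may carry a nonnegative input cost whose expected average is limited to $\Gamma$. An $(m,n)$ joint code maps $m$ source samples to $n$ channel inputs, and maps the $n$ outputs of each user to a reconstruction.

\begin{definition}
\label{def:joint}
The vector $(D_1,\ldots,D_K)$ belongs to $\cD(b)$ if, for every $\eta>0$, there is an $(m,n)$ joint code with $m\ge1/\eta$, $n\le(b+\eta)m$, cost at most $\Gamma+\eta$, and distortion at most $D_k+\eta$ at each user $k$.
\end{definition}

A \emph{separated} code is the concatenation of two components. A successive refinement source code maps $S^m$ to messages $W_1,\ldots,W_K$ and forms its $k$-th reconstruction from $W^k$. A channel code with degraded message sets delivers $W^k$ to the $k$-th user, in some ordering of the users.

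\begin{definition}
\label{def:sep}
The vector $(D_1,\ldots,D_K)$ belongs to $\hat\cD(b)$ if the codes in Definition \ref{def:joint} can be taken to be separated, with each component also working on its own. That is, the source code meets the distortions $D_k+\eta$ when its messages are delivered correctly, and the channel code has error probability at most $\eta$ and cost at most $\Gamma+\eta$ when its messages are independent and uniform.
\end{definition}

\begin{definition}
For $\alpha>1$, let $\bQ(\alpha)$ be the infimum of all $\beta>0$ such that
\begin{align}
\alpha\,\cD(b)\subseteq\hat\cD(\beta b) \label{eqn:inclusion}
\end{align}
for every quadratic source, every channel, every $K$ and every $b>0$. Define $\bM(\alpha)$ in the same way for the metric class.
\end{definition}

Both functions are nonincreasing. Because of the slack $\eta$, a finite infimum is attained.

We next put the argument of \cite{TDS,ACT,TCDS} into a form that involves no codes. Write $\dist(T,Y)=\E\|T-Y\|^2$ in the quadratic class, and $\dist(T,Y)=(\E\, d(T,Y)^p)^{1/p}$ in the metric class. An \emph{instance} consists of finite-valued random variables $T,Y_1,\ldots,Y_K$, in a Euclidean or a metric space respectively, and numbers $D_1\ge\cdots\ge D_K>0$ such that $\dist(T,Y_k)\le D_k$. Here $T$ stands for a source block and $Y_k$ for its reconstruction by a joint code.

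A \emph{layering} of the instance consists of random variables $Q,U_1,\ldots,U_J$, thresholds $\Delta_1\ge\cdots\ge\Delta_J$, and rates $c_1,\ldots,c_J\ge0$. The time-sharing variable $Q$ is independent of $T$, the string $(Q,U^J)\leftrightarrow T\leftrightarrow Y^K$ is Markov, and
\begin{align}
c_j\le I(U_j;Y_k|Q,U^{j-1})\quad\text{whenever }D_k\le\Delta_j. \label{eqn:layering}
\end{align}
The total rate of user $k$ is $C_k=\sum_{j:\Delta_j\ge D_k}c_j$. We omit $Q$ when it is constant.

A \emph{refinement chain} consists of random variables $V_1,\ldots,V_K$ jointly distributed with $T$, each a function of the next, together with reconstruction maps $g_k$. All auxiliary variables are finite-valued, except that Euclidean vectors are allowed in the quadratic class. The instance \emph{admits} $(\alpha,\beta)$ if it has a layering and a refinement chain such that, for all $k$,
\begin{align}
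\dist(T,g_k(V_k))\le\alpha D_k,\qquad I(T;V_k)\le\beta C_k. \label{eqn:admits}
\end{align}

\begin{lemma}
\label{lemma:reduction}
If every instance of a class admits $(\alpha,\beta)$, then (\ref{eqn:inclusion}) holds for every source of that class, every channel, every $K$ and every $b$.
\end{lemma}

The proof uses standard random coding and is given in the Appendix. Our second tool is the I-MMSE relation.

\begin{lemma}
\label{lemma:immse}
Let $T$ and $Y$ be finite-valued in a Euclidean space. Let $Z_\gamma=\gamma T+B_\gamma$, where $B$ is a standard Brownian motion independent of $(T,Y)$, and put
\begin{align*}
\mu(\gamma)&=\E\|T-\E[T|Z_\gamma]\|^2,\\
\mu_Y(\gamma)&=\E\|T-\E[T|Z_\gamma,Y]\|^2 .
\end{align*}
Then $\mu$ is continuous, nonincreasing and tends to $0$. The variable $Z_\gamma$ is a sufficient statistic of $(Z_s)_{s\le\gamma}$ for $(T,Y)$. Moreover $\mu_Y(\gamma)\le\dist(T,Y)$, and
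\begin{align}
I(Z_\gamma;T)&=\frac12\int_0^\gamma\mu(s)\,ds,\label{eqn:immse1}\\
I(Z_\gamma;Y)&=\frac12\int_0^\gamma\big(\mu(s)-\mu_Y(s)\big)\,ds.\label{eqn:immse2}
\end{align}
\end{lemma}

Identity (\ref{eqn:immse1}) is the vector I-MMSE relation \cite{GSV}, and the properties of $\mu$ and the sufficiency are standard. To get (\ref{eqn:immse2}), apply (\ref{eqn:immse1}) conditionally on $Y$ and use $I(Z_\gamma;Y)=I(Z_\gamma;T)-I(Z_\gamma;T|Y)$. The bound on $\mu_Y$ holds because $Y$ is itself an estimate of $T$.

\section{Main Results for Broadcast Channels}
\label{sec:main}

Let $\alpha'=\alpha/(\alpha-1)$ denote the exponent conjugate to $\alpha$.

\begin{theorem}
\label{theorem:quadratic}
In the quadratic class, for every $\alpha>1$,
\begin{align}
\max\Big\{1+\frac1\alpha,\ \ln\alpha'\Big\}\le\bQ(\alpha)\le1+\frac1{\alpha-1}. \label{eqn:Qmain}
\end{align}
In addition, for $0<\delta\le1$,
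\begin{align}
\bQ(1+\delta)\le30+8\log_2\frac1\delta. \label{eqn:Qsmall}
\end{align}
\end{theorem}

\begin{theorem}
\label{theorem:metric}
In the metric class,
\begin{align}
\bM(\alpha)&\le1+\frac{64}{\alpha-96}, &&\alpha>96,\label{eqn:Mlarge}\\
\bM(1+\delta)&\le20+\frac{16}\delta\ln\frac6\delta, &&0<\delta\le1,\label{eqn:Msmall}\\
\bM(\alpha)&\ge1+\frac1{2\alpha}, &&\alpha>1,\label{eqn:Mlow1}\\
\bM(1+\delta)&\ge\frac1{8\delta}\ln\frac1{2\delta}, &&0<\delta<\tfrac12.\label{eqn:Mlow2}
\end{align}
The lower bounds remain valid when $p$ is fixed at any value in $[1,\infty)$.
\end{theorem}

The upper bound in (\ref{eqn:Qmain}) is condition (\ref{eqn:conjugate}). Solving the bounds for $\alpha$ gives an approximate characterization of the distortion region.

\begin{corollary}
\label{corollary:sandwich}
For every $\epsilon>0$, every memoryless broadcast channel, every $K$ and every $b$,
\begin{align}
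\hat\cD(b)\subseteq\cD(b)\subseteq\alpha^{-1}\,\hat\cD\big((1+\epsilon)b\big),
\end{align}
with $\alpha=1+1/\epsilon$ in the quadratic class and $\alpha=96+64/\epsilon$ in the metric class. No constant below $1/\epsilon$ works throughout the first class, and none below $1/(2\epsilon)$ works throughout the second.
\end{corollary}

For example, under squared error, doubling the bandwidth brings separation within a factor $2$ of every joint code. The inner and outer bounds are values of the same function $\hat\cD$. They are therefore single-letter whenever the capacity region with degraded message sets is, as it is for degraded channels. A slowly fading link with finitely many states, known to the receiver, is covered by counting each state as a user.

The Hamming distance on a finite alphabet is a squared Euclidean distance, and rounding a Euclidean reconstruction to the nearest letter multiplies the squared error by at most $4$. For this distortion measure the factor $\alpha=4(1+1/\epsilon)$ thus suffices.

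The two theorems also determine the order of the overhead over the entire range of $\alpha$.

\begin{corollary}
\label{corollary:order}
There are absolute constants $c,C>0$ such that, for all $\alpha>1$,
\begin{align}
c\ln\alpha'&\le\bQ(\alpha)-1\le C\ln\alpha',\\
c\,\alpha'\ln\alpha'&\le\bM(\alpha)-1\le C\,\alpha'\ln\alpha'.
\end{align}
\end{corollary}

Indeed, $\ln\alpha'\sim1/\alpha$ as $\alpha\to\infty$, and $\alpha'\sim1/\delta$ as $\delta=\alpha-1\to0$. On any compact range in between, monotonicity and the theorems keep both overheads bounded and bounded away from zero.

Neither kind of slack can be removed, since both overheads are positive for every $\alpha$ and diverge as $\alpha\to1$. Some assumption on the distortion measure is needed as well.

\begin{proposition}
\label{proposition:triangle}
For every $\alpha>1$ and $\beta<\infty$, there are a finite-alphabet source, a degraded broadcast channel, and a symmetric per-letter distortion measure vanishing exactly on the diagonal, such that $\alpha\cD(1)\not\subseteq\hat\cD(\beta)$.
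\end{proposition}

All our lower bounds use degraded channels. Their proofs apply without change to separated schemes that address a message to each subset of the users.

\section{Proof of the Main Results for Broadcast Channels}
\label{sec:proof}

By Lemma \ref{lemma:reduction}, each upper bound only requires a layering and a refinement chain for an arbitrary instance. We construct these in the first three subsections and prove the lower bounds in the fourth.

\subsection{Squared Error with Little Extra Bandwidth}

\begin{IEEEproof}[Proof of the upper bound in (\ref{eqn:Qmain})]
With the notation of Lemma \ref{lemma:immse}, let $\gamma_0=0$ and
\begin{align*}
\gamma_j=\min\{\gamma\ge0:\mu(\gamma)\le\alpha D_j\},\qquad j=1,\ldots,K.
\end{align*}
These numbers are finite and nondecreasing. Take $U_j=Z_{\gamma_j}$ and $\Delta_j=D_j$. If $s<\gamma_j$ and $D_k\le D_j$, then $\mu_{Y_k}(s)\le D_j<\mu(s)/\alpha$. By sufficiency and (\ref{eqn:immse2}),
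\begin{align*}
I(U_j;Y_k|U^{j-1})&=\frac12\int_{\gamma_{j-1}}^{\gamma_j}\big(\mu(s)-\mu_{Y_k}(s)\big)\,ds\\
&\ge\frac1{2\alpha'}\int_{\gamma_{j-1}}^{\gamma_j}\mu(s)\,ds .
\end{align*}
Let $c_j$ be the last expression, so that (\ref{eqn:layering}) holds.

For the refinement chain take $V_k=U^k$, with the conditional mean as reconstruction. Its distortion is $\mu(\gamma_k)\le\alpha D_k$, and (\ref{eqn:immse1}) gives
\begin{align*}
I(T;V_k)=\frac12\int_0^{\gamma_k}\mu(s)\,ds=\alpha'\sum_{j\le k}c_j\le\alpha'C_k .
\end{align*}
Thus the instance admits $(\alpha,\alpha')$.
\end{IEEEproof}

Every layer loses at most the fraction $1/\alpha$ of its own rate. This is why the number of layers plays no role.

\subsection{General Metrics with Little Extra Bandwidth}

Let $\mathcal X_0$ be the finite set of values taken by $T,Y_1,\ldots,Y_K$. For a finite-valued $W$ jointly distributed with $T$, and for $t\ge0$, define the conditional rate-distortion function
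\begin{align}
R_W(t)=\min\{I(T;V|W):V\in\mathcal X_0,\ \dist(T,V)\le t\}. \label{eqn:RW}
\end{align}
It is nonincreasing, and the minimum is attained by compactness. We write $R(t)$ when $W$ is constant.

The next lemma replaces Lemma \ref{lemma:immse}. It uses resampling from the posterior, a standard device in lossy compression \cite{BM}.

\begin{lemma}
\label{lemma:resample}
In the metric class, let $V,Y\in\mathcal X_0$ and $W$ be jointly distributed with $T$, with $\dist(T,V)\le t$ and $\dist(T,Y)\le D$. Then
\begin{align}
I(V;Y|W)\ge\max\{R_W(t+2D),\ R_W(2t+D)\}.
\end{align}
\end{lemma}

\begin{IEEEproof}
Draw $T'$ from the law of $T$ given $(W,Y)$, conditionally independently of everything else. Then $(T',W,Y)$ has the law of $(T,W,Y)$. By the triangle and Minkowski inequalities,
\begin{align*}
\dist(T',V)\le\dist(T',Y)+\dist(Y,T)+\dist(T,V)\le t+2D .
\end{align*}
Hence $I(V;Y|W)\ge I(V;T'|W)\ge R_W(t+2D)$. Exchanging the roles of $V$ and $Y$ gives the other bound.
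\end{IEEEproof}

\begin{IEEEproof}[Proof of (\ref{eqn:Mlarge})]
Fix an integer $\nu\ge3$. We show that every instance admits $(32\nu,\ \nu/(\nu-2))$. For $\epsilon=64/(\alpha-96)$, the choice $\nu=\lceil2/\epsilon\rceil+2$ then gives $32\nu\le\alpha$ and $\nu/(\nu-2)\le1+\epsilon$.

\emph{Choice of scales.} For $l\ge1$ put
\begin{align*}
\tau_l=8\nu D_1 2^{-l},\qquad h_l=\tau_l/\nu .
\end{align*}
We construct variables $G_1,G_2,\ldots$ in turn. Given $G^{l-1}$, write $R_l=R_{G^{l-1}}$. The interval $[\tau_l,2\tau_l]$ consists of $\nu$ steps of length $h_l$, and the total decrease of $R_l$ over it is at most $R_l(\tau_l)$. So there is a $t_l$ with
\begin{align}
&\tau_l\le t_l,\qquad t_l+h_l\le2\tau_l,\label{eqn:window}\\
&R_l(t_l)-R_l(t_l+h_l)\le R_l(\tau_l)/\nu.\label{eqn:pigeon}
\end{align}
Let $G_l$ attain the minimum defining $a_l=R_l(t_l)$. Generate it from $(T,G^{l-1})$, conditionally independently of $Y^K$. Then $I(T;G^l)=a_1+\cdots+a_l$.

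Since $\dist(T,G_{l+1})\le t_{l+1}\le\tau_l$, the variable $G_{l+1}$ is feasible in the definition of $R_l(\tau_l)$. Therefore
\begin{align}
R_l(\tau_l)\le I(T;G_l,G_{l+1}|G^{l-1})=a_l+a_{l+1}. \label{eqn:twostep}
\end{align}

\emph{Two rate bounds.} If $2D_k\le h_l$, then Lemma \ref{lemma:resample}, (\ref{eqn:pigeon}) and (\ref{eqn:twostep}) give
\begin{align}
I(G_l;Y_k|G^{l-1})\ge R_l(t_l+h_l)\ge e_l, \label{eqn:boundA}
\end{align}
where $e_l=a_l-(a_l+a_{l+1})/\nu$. This bound is poor when $a_{l+1}$ is much larger than $a_l$, so we need a second one. If $2D_k\le h_{l+1}$, then $t_{l+1}+2D_k\le\tau_l\le t_l$ by (\ref{eqn:window}). Applying Lemma \ref{lemma:resample} with $V=G_{l+1}$ and $W=G^{l-1}$ gives
\begin{align}
I(G_l,G_{l+1};Y_k|G^{l-1})\ge R_l(t_{l+1}+2D_k)\ge a_l. \label{eqn:boundB}
\end{align}

\emph{The layering.} Group the variables in pairs:
\begin{align*}
U_j=(G_{2j-1},G_{2j}),\qquad \Delta_j=h_{2j}/2=4^{1-j}D_1 .
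\end{align*}
Let $J$ be the last index with $\Delta_J\ge D_K$. By the chain rule, (\ref{eqn:boundA}) and (\ref{eqn:boundB}), condition (\ref{eqn:layering}) holds with
\begin{align*}
c_j=\max\{e_{2j-1}+e_{2j},\ a_{2j-1}\}.
\end{align*}

Consider a user with $\Delta_{j+1}<D_k\le\Delta_j$. Give it $V_k=G^{2j-1}$ and the reconstruction $G_{2j-1}$. Its distortion is at most
\begin{align*}
2\tau_{2j-1}=32\nu\Delta_{j+1}<32\nu D_k .
\end{align*}
To bound its total rate, use the first term of the maximum for layers $1,\ldots,j-1$, and the second term for layer $j$:
\begin{align*}
C_k\ge\sum_{l=1}^{2j-2}e_l+a_{2j-1}
\ge\Big(1-\frac2\nu\Big)\sum_{l=1}^{2j-1}a_l .
\end{align*}
The last sum equals $I(T;V_k)$, so (\ref{eqn:admits}) holds.
\end{IEEEproof}

\subsection{Distortion Factors Close to One}

Both classes are handled by one time-sharing scheme. We define $R(t)$ by (\ref{eqn:RW}) in the quadratic class as well.

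Fix $0<\theta\le1$. Users with $R((1+\theta)D_k)=0$ are served by a constant reconstruction. Group the other users according to the least integer power of $2$ that is at least $R((1+\theta)D_k)$. Let $\rho_1<\cdots<\rho_J$ be the powers that occur, and let $\Delta_i$ be the largest $D_k$ in group $i$. Then $\rho_{i+1}\ge2\rho_i$ and
\begin{align}
\rho_i/2<R((1+\theta)\Delta_i)\le\rho_i. \label{eqn:groups}
\end{align}
A user in group $i$ has $D_k\le\Delta_j$ exactly when $j\le i$.

\begin{lemma}
\label{lemma:timeshare}
Let $L\ge1$ be an integer. Suppose that there are variables $G_1,\ldots,G_J$, generated from $T$ independently of one another and of $Y^K$, such that
\begin{align}
I(G_i;Y_k)&\ge\rho_i/2 &&\text{whenever }D_k\le\Delta_i,\label{eqn:ts1}\\
I(G_i;T)&\le\rho_{i+L}/8 &&\text{whenever }i+L\le J.\label{eqn:ts2}
\end{align}
Then the instance admits $(1+\theta,4L)$.
\end{lemma}

\begin{IEEEproof}
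Let $Q$ be uniform on the residues modulo $L$, independent of all else. Put $U_i=G_i$ if $Q\equiv i$, and let $U_i$ be constant otherwise. Write $W=(G_{i-L},G_{i-2L},\ldots)$. Conditional independence and (\ref{eqn:ts2}) give
\begin{align*}
I(W;T)\le(\rho_i+\rho_{i-L}+\cdots)/8\le\rho_i/4 .
\end{align*}
For $D_k\le\Delta_i$ it follows that
\begin{align*}
L\cdot I(U_i;Y_k|Q,U^{i-1})&=I(G_i,W;Y_k)-I(W;Y_k)\\
&\ge I(G_i;Y_k)-I(W;T)\ge\rho_i/4 .
\end{align*}
We thus have a layering with $c_i=\rho_i/(4L)$.

For each group $i$, choose a test channel of rate at most $\rho_i$ that meets the smallest target $(1+\theta)D_k$ in that group. Make these test channels conditionally independent given $T$. For a user in group $i$, let $V_k$ consist of the first $i$ of their outputs. Then $I(T;V_k)\le\rho_1+\cdots+\rho_i=4LC_k$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (\ref{eqn:Msmall})]
Let $\theta=\delta/3$, and first round every $D_k$ up to an integer power of $1+\theta$. Since $(1+\theta)^2\le1+\delta$, it suffices to reach the factor $1+\theta$ for the rounded instance. For that instance $\Delta_{i+1}\le\Delta_i/(1+\theta)$.

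Let $G_i$ attain $R(\theta\Delta_i/2)$. If $D_k\le\Delta_i$, the second bound of Lemma \ref{lemma:resample} gives $I(G_i;Y_k)\ge R((1+\theta)\Delta_i)$. With (\ref{eqn:groups}), this proves (\ref{eqn:ts1}).

Put $L_0=1+\lceil\ln(2/\theta)/\ln(1+\theta)\rceil$ and $L=L_0+3$. If $i+L\le J$, then $(1+\theta)\Delta_{i+L_0}\le\theta\Delta_i/2$. Hence
\begin{align*}
I(G_i;T)\le R((1+\theta)\Delta_{i+L_0})\le\rho_{i+L_0}\le\rho_{i+L}/8,
\end{align*}
which is (\ref{eqn:ts2}). Finally $\ln(1+\theta)\ge\delta/4$, so $L\le5+\frac4\delta\ln\frac6\delta$. Lemma \ref{lemma:timeshare} completes the proof.
\end{IEEEproof}

The rate of $G_i$ above may be arbitrarily larger than $\rho_i$. Under squared error there is a more economical choice.

\begin{lemma}
\label{lemma:economical}
In the quadratic class, let $D>0$, $0<\delta\le1$ and $r=R((1+\delta)D)$. There is a $\gamma$ such that $I(Z_\gamma;T)\le(1+9/\delta^2)r$, and such that $I(Z_\gamma;Y)\ge r$ for every $Y\in\mathcal X_0$ with $\dist(T,Y)\le D$.
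\end{lemma}

\begin{IEEEproof}
Let $\gamma^*=18r/(\delta^2D)$. We first show that $I(Z_{\gamma^*};Y)\ge r$ for every such $Y$. If $\mu-\mu_Y\ge\delta^2D/9$ throughout $[0,\gamma^*]$, this follows from (\ref{eqn:immse2}).

Otherwise pick $s\le\gamma^*$ with $\mu(s)-\mu_Y(s)<\delta^2D/9$, and put $F=\E[T|Z_s]$ and $F'=\E[T|Z_s,Y]$. By orthogonality,
\begin{align*}
&\E\|F-F'\|^2=\mu(s)-\mu_Y(s),\\
&\mu_Y(s)+\E\|F'-Y\|^2=\dist(T,Y)\le D .
\end{align*}
Draw $T'$ from the law of $T$ given $Z_s$, conditionally independently of $Y$. Then
\begin{align*}
\dist(T',Y)&=\mu(s)+\E\|F-Y\|^2\\
&\le\mu_Y(s)+\frac{\delta^2D}9+\Big(\sqrt{\E\|F'-Y\|^2}+\frac{\delta\sqrt D}3\Big)^2\\
&\le D\Big(1+\frac{2\delta}3+\frac{2\delta^2}9\Big)\le(1+\delta)D .
\end{align*}
As $T'$ has the law of $T$, we obtain
\begin{align*}
I(Z_{\gamma^*};Y)\ge I(Z_s;Y)\ge I(T';Y)\ge r .
\end{align*}

If $I(Z_{\gamma^*};T)\le(1+9/\delta^2)r$, take $\gamma=\gamma^*$. If not, continuity gives a $\gamma<\gamma^*$ with $I(Z_\gamma;T)=(1+9/\delta^2)r$. For this $\gamma$, Lemma \ref{lemma:immse} yields $I(Z_\gamma;Y)\ge I(Z_\gamma;T)-\gamma^*D/2=r$.
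\end{IEEEproof}

\begin{IEEEproof}[Proof of (\ref{eqn:Qsmall})]
Take $\theta=\delta$. Let $G_i$ be the observation given by Lemma \ref{lemma:economical} for $D=\Delta_i$, with independent noises for different $i$. By (\ref{eqn:groups}), condition (\ref{eqn:ts1}) holds and $I(G_i;T)\le10\rho_i/\delta^2$. So (\ref{eqn:ts2}) holds with $L=\lceil\log_2(80/\delta^2)\rceil$, and $4L\le30+8\log_2(1/\delta)$.
\end{IEEEproof}

\subsection{The Lower Bounds}

\begin{IEEEproof}[Proof of the lower bound in (\ref{eqn:Qmain})]
Take a standard Gaussian source and a Gaussian broadcast channel with unit power. Let
\begin{align*}
D_k=\frac{K-k+1}{K\alpha},\qquad N_k=\frac{D_k}{1-D_k},
\end{align*}
where $N_k$ is the noise variance of user $k$, and put $N_{K+1}=0$. Uncoded transmission shows that $(D_k)\in\cD(1)$.

Suppose that $(\alpha D_k)\in\hat\cD(\beta)$. Let $r_k$ be the total rate, per channel use, of the messages intended for at least one of the users $1,\ldots,k$. The rate-distortion converse gives $\beta r_k\ge\frac12\ln\frac1{\alpha D_k}$ in the limit $\eta\to0$. By degradedness, user $k$ can decode all these messages. Bergmans' converse \cite{Bergmans}, in the form used in \cite{TDS}, then gives
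\begin{align*}
\sum_{k=1}^K(N_k-N_{k+1})(e^{2r_k}-1)\le1 .
\end{align*}
If (\ref{eqn:inclusion}) holds for all $K$, Fatou's lemma yields
\begin{align}
\int_0^{1/\alpha}\frac{(\alpha x)^{-1/\beta}-1}{(1-x)^2}\,dx\le1. \label{eqn:gaussint}
\end{align}

Replacing the denominator by $1$ shows that $\beta>1$ and $\frac1{\alpha(\beta-1)}\le1$. Using instead $e^u-1\ge u$, and integrating by parts, we get
\begin{align*}
\beta\ge\int_0^{1/\alpha}\frac{\ln\frac1{\alpha x}}{(1-x)^2}\,dx=\int_0^{1/\alpha}\frac{dx}{1-x}=\ln\alpha'.
\end{align*}
\end{IEEEproof}

The remaining examples are erasure channels. Let $\Omega$ be a finite set and $\Sigma$ an alphabet of size $q$. The source is uniform on $\Sigma^\Omega$, which is also the input alphabet of the channel. At each use, the channel independently draws random sets
\begin{align*}
\Omega\supseteq A_1\supseteq\cdots\supseteq A_K,\qquad |A_i|=\kappa_i|\Omega|>0,
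\end{align*}
and shows user $i$ the set $A_i$ and the input restricted to it. The numbers $\kappa_i$ are fixed. We assume that, given $A_{i-1}$, each of its elements lies in $A_i$ with probability $\kappa_i/\kappa_{i-1}$. In these examples user $1$ is the strongest.

Let $a(x,y)$ be the fraction of coordinates in which $x,y\in\Sigma^\Omega$ agree, and set $1/\kappa_0=0$.

\begin{lemma}
\label{lemma:erasure}
Let $d$ be any nonnegative distortion function on $\Sigma^\Omega$, and let $p\ge1$. Let $f_1,\ldots,f_K$ be nonincreasing affine functions with $a(x,y)\ge f_i(d(x,y))$ for all $x,y$. If $(D'_1,\ldots,D'_K)\in\hat\cD(\beta)$, then
\begin{align}
\beta\ge\sum_{i=1}^K\Big(f_i(D'_i)-\frac1{\log_2q}\Big)\Big(\frac1{\kappa_i}-\frac1{\kappa_{i-1}}\Big). \label{eqn:erasure}
\end{align}
\end{lemma}

\begin{IEEEproof}
Take a separated $(m,n)$ code as in Definition \ref{def:sep}. Let $M_i$ collect the messages intended for at least one of the users $i,\ldots,K$. Let $\Lambda_i$ be the logarithm of the number of its possible values, with $M_{K+1}$ constant and $\Lambda_{K+1}=0$.

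Consider first the source code. A letter $S$ is determined by its reconstruction $\hat S$, the set of coordinates on which the two differ, and the values of $S$ on that set. Hence
\begin{align*}
I(S;\hat S)\ge|\Omega|\big(\E\,a(S,\hat S)\ln q-\ln2\big).
\end{align*}
Sum this over the block and use $\E\,d\le(\E\,d^p)^{1/p}$ to obtain
\begin{align}
\Lambda_i\ge m|\Omega|\ln q\,\Big(f_i(D'_i+\eta)-\frac1{\log_2q}\Big). \label{eqn:srcside}
\end{align}

Now consider the channel code with uniform messages. Let $\mathbf A$ denote all the random sets, and let $O_i$ be the symbols seen by user $i$. The pair $(O_i,\mathbf A)$ determines the outputs of users $i,\ldots,K$. Fano's inequality therefore gives
\begin{align}
&(1-\eta)(\Lambda_i-\Lambda_{i+1})-\ln2\nonumber\\
&\qquad\le H(O_i|M_{i+1},\mathbf A)-H(O_i|M_i,\mathbf A). \label{eqn:fano}
\end{align}
Shearer's inequality \cite{CGFS} says that if each coordinate of a random vector is retained with probability $\pi$, by a selection independent of the vector, then the retained part has on average at least $\pi$ times the entropy of the whole. Applied to $O_{i-1}$, it gives
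\begin{align*}
\frac{H(O_i|M_i,\mathbf A)}{\kappa_i}\ge\frac{H(O_{i-1}|M_i,\mathbf A)}{\kappa_{i-1}},\qquad i\ge2 .
\end{align*}

Divide (\ref{eqn:fano}) by $\kappa_i$ and sum over $i$. The right side telescopes to at most $H(O_K|\mathbf A)/\kappa_K\le n|\Omega|\ln q$. On the left,
\begin{align*}
\sum_i\frac{\Lambda_i-\Lambda_{i+1}}{\kappa_i}=\sum_i\Lambda_i\Big(\frac1{\kappa_i}-\frac1{\kappa_{i-1}}\Big).
\end{align*}
Insert (\ref{eqn:srcside}), use $n\le(\beta+\eta)m$ and $m\ge1/\eta$, and let $\eta\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (\ref{eqn:Mlow1})]
Let $|\Omega|=K$ and $d=1-a$, the normalized Hamming metric. Let $A_1=\Omega$, and obtain $A_i$ from $A_{i-1}$ by deleting a uniformly chosen element. Uncoded transmission gives user $i$ distance at most $D_i=(i-1)/K=1-\kappa_i$ with certainty. Thus $(D_i)\in\cD(1)$ for every $p$.

Apply Lemma \ref{lemma:erasure} with $D'_i=\alpha D_i$, taking $f_i(u)=1-u$ if $\alpha D_i\le1$ and $f_i=0$ otherwise. For $i\ge2$ we have $1/\kappa_i-1/\kappa_{i-1}\ge1/K$. Letting $q\to\infty$ and then $K\to\infty$ gives
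\begin{align*}
\bM(\alpha)\ge1+\int_0^{1/\alpha}(1-\alpha u)\,du=1+\frac1{2\alpha}.
\end{align*}
\end{IEEEproof}

\begin{IEEEproof}[Proof of (\ref{eqn:Mlow2}) and Proposition \ref{proposition:triangle}]
Fix $\delta>0$ and $K\ge1$, and put
\begin{align*}
\lambda=1+2\delta,\quad D_i=\lambda^{i-1},\quad s_i=2^{i-1}\Big\lceil\log_2\frac\lambda{2\delta}\Big\rceil
\end{align*}
for $1\le i\le K+1$. Take an integer $v>s_K$ and let $\Omega=\mathbb F_2^v\setminus\{0\}$.

For $x,y\in\Sigma^\Omega$, let $s(x,y)$ be the least codimension of a linear subspace on whose nonzero elements $x$ and $y$ agree. Intersecting subspaces shows that
\begin{align}
s(x,z)\le s(x,y)+s(y,z). \label{eqn:codim}
\end{align}
Set $d(x,x)=0$. For $x\ne y$, let $d(x,y)=D_i$, where $i\le K$ is the least index with $s(x,y)\le s_i$. If there is no such index, let $d(x,y)=D_{K+1}$.

Let $A_1\supseteq\cdots\supseteq A_K$ be the nonzero elements of a uniformly random flag of subspaces of codimensions $s_1,\ldots,s_K$. By symmetry this channel has the required form. Its parameters $\kappa_i=(2^{v-s_i}-1)/(2^v-1)$ satisfy
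\begin{align}
\kappa_1\le2\delta/\lambda,\qquad\kappa_{i+1}\le\kappa_i/2. \label{eqn:kappa}
\end{align}
Uncoded transmission gives user $i$ distance at most $D_i$ with certainty, so $(D_1,\ldots,D_K)\in\cD(1)$ for every $p$.

We claim that Lemma \ref{lemma:erasure} applies with
\begin{align*}
f_i(u)=\kappa_i\,\frac{D_{i+1}-u}{D_{i+1}-D_i}.
\end{align*}
There are three cases.
\begin{itemize}
\item If $d(x,y)\ge D_{i+1}$, then $f_i(d(x,y))\le0$.
\item If $d(x,y)=D_{i-j}$ with $0\le j<i$, then $a(x,y)\ge\kappa_{i-j}\ge2^j\kappa_i$. The gaps between the levels increase, so $f_i(D_{i-j})\le(j+1)\kappa_i\le2^j\kappa_i$.
\item If $x=y$, then $f_i(0)=\kappa_i\lambda/(2\delta)\le1$ by (\ref{eqn:kappa}).
\end{itemize}

Now $f_i((1+\delta)D_i)=\kappa_i/2$ and $1/\kappa_i-1/\kappa_{i-1}\ge1/(2\kappa_i)$. If $((1+\delta)D_i)\in\hat\cD(\beta)$ for arbitrarily large $q$, then (\ref{eqn:erasure}) gives
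\begin{align}
\beta\ge K/4. \label{eqn:Kover4}
\end{align}
Since $\delta$ and $K$ are arbitrary, this proves Proposition \ref{proposition:triangle}.

Finally let $\delta<1/2$, and let $K$ be the largest integer with $2\delta D_K\le1$. We check that $d$ is then a metric. Suppose that $d(x,y)=D_i\ge d(y,z)>0$. If $i=K+1$, the triangle inequality is immediate because $D_{K+1}$ is the largest distance. If $i\le K$, then (\ref{eqn:codim}) gives $s(x,z)\le2s_i=s_{i+1}$, and hence
\begin{align*}
d(x,z)\le D_{i+1}=D_i+2\delta D_i\le D_i+1\le d(x,y)+d(y,z).
\end{align*}
By maximality $2\delta\lambda^K>1$, so $K\ge\frac1{2\delta}\ln\frac1{2\delta}$. Together with (\ref{eqn:Kover4}), this proves (\ref{eqn:Mlow2}).
\end{IEEEproof}

\section{Independent Sources on General Networks}
\label{sec:network}

We now turn to the multiple multicast setting of \cite{TCDS}. A finite set of nodes is connected by an arbitrary memoryless channel, with an input and an output at each node and possibly a cost constraint at each node. There are finitely many mutually independent i.i.d.\ sources, independent of the channel noise. Each is of the quadratic or the metric class, with its own space and distortion measure. Each is available at some of the nodes and requested by others.

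The input of a node may depend on the source blocks it holds and on its past outputs. Its reconstructions may depend on those blocks and on all its outputs. Interference, relaying, feedback and interaction are thus included.

In a separated code, each source is compressed by its own successive refinement code. The messages are given to the nodes that hold that source, and one network channel code delivers to each requesting node the appropriate prefix of them. The regions $\cD(b)$ and $\hat\cD(b)$ of distortion arrays $(D_{i,k})$, indexed by source $i$ and requesting node $k$, are defined as before.

\begin{theorem}
\label{theorem:network}
Fix $\beta$. For each source $i$, let $\alpha_i$ be such that one of the upper bounds of Theorem \ref{theorem:quadratic} or Theorem \ref{theorem:metric}, according to the class of that source, is at most $\beta$ at $\alpha=\alpha_i$. If $(D_{i,k})\in\cD(b)$, then $(\alpha_iD_{i,k})\in\hat\cD(\beta b)$.
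\end{theorem}

\begin{IEEEproof}
Fix a joint code. Each source block, together with its reconstructions at the requesting nodes, defines an instance as in Step 1 of the Appendix. By Section \ref{sec:proof}, this instance admits $(\alpha_i,\beta)$.

For each source, independently, generate the random codebook of Step 2, using the same number $\ell$ of blocks. Its codewords are sequences of $\ell$ source blocks. All nodes that hold the messages of a source select the same codeword. The network then runs the joint code $\ell$ times, with these codewords in place of the true sources.

Fix all messages and average over the codebooks. The selected codewords are then independent of one another, and each is i.i.d.\ with the law of its source. As the network is memoryless, the $\ell$ runs are independent copies of the original system. In particular, each requesting node sees exactly the statistics of its instance, and each node has its original expected cost.

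The error analysis of Step 2 therefore applies to each pair $(i,k)$. Steps 3 and 4 are unchanged, apart from a finite sum over sources and nodes.
\end{IEEEproof}

A broadcast channel is a network, so the lower bounds carry over. Corollaries \ref{corollary:sandwich} and \ref{corollary:order} thus hold for networks, with constants independent of the topology and of the numbers of nodes and sources.

\section{Concluding Remarks}
\label{sec:conclusion}

For independent memoryless sources under quadratic or metric distortion, a layered digital interface is approximately optimal on every memoryless network, however many users it serves. We found the worst-case tradeoff between extra bandwidth and extra distortion to within absolute constants. Under squared error, we found the distortion factor to within an additive $1$.

The exact functions $\bQ$ and $\bM$ remain unknown, and we have not tried to optimize the constants in Theorem \ref{theorem:metric}. The Gaussian example (\ref{eqn:gaussint}) is a worst case to first order as $\alpha\to\infty$, but we do not know whether it is one for finite $\alpha$. The results are asymptotic, and the separated code may need much longer blocks than the joint code it replaces. They do not cover dependent sources, side information correlated with a source, or users who apply different distortion measures to the same source.

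\appendix

\begin{IEEEproof}[Proof of Lemma \ref{lemma:reduction}]
Let $(D_1,\ldots,D_K)\in\cD(b)$, with the users ordered so that $D_1\ge\cdots\ge D_K$. Fix $0<\eta<1/2$ and an $(m,n)$ code as in Definition \ref{def:joint}.

\emph{Step 1: a finite instance.} In the metric class, give the space of blocks the metric $(\frac1m\sum_td(x(t),y(t))^p)^{1/p}$. In the quadratic class, give it the averaged inner product and set $p=2$.

By separability and dominated convergence, there is a finite-valued function $T$ of $S^m$ within $L^p$ distance $\eta$ of $S^m$. Likewise there are finite-valued functions $Y_k$ of the reconstructions, within $L^p$ distance $\eta$ of them. These form an instance with bounds $\tilde D_k=D_k+3\eta$ in the metric class, and $\tilde D_k=(\sqrt{D_k+\eta}+2\eta)^2$ in the quadratic class. Take a layering and a refinement chain satisfying (\ref{eqn:admits}), and generate the layering variables from $T$.

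If some auxiliary variables are Euclidean vectors, quantize them along increasingly fine finite partitions, keeping the chain nested. Each information in (\ref{eqn:layering}) is a difference of two finite mutual informations, and so it converges. The quantities $I(T;V_k)$ do not increase. The conditional means of $T$ converge in $L^2$ by martingale convergence. We may therefore assume that all auxiliary variables are finite-valued, that the chain has distortions at most $\alpha\tilde D_k+\eta$, and that (\ref{eqn:layering}) holds strictly with $(1-\eta)c_j$ in place of $c_j$ whenever $c_j>0$.

\emph{Step 2: the channel code.} Discard the layers with $\Delta_j<\tilde D_K$. Give layer $j$ a message with $\lceil e^{\ell(1-\eta)c_j}\rceil$ values, where $\ell$ is large. Generate a random superposition codebook of length $\ell$ from the law of $(Q,U^J)$. For each complete message tuple, also draw $\ell$ source blocks from the conditional law of $S^m$ given the corresponding symbols of $(Q,U^J)$. The transmitter sends these blocks one at a time with the given joint code, and user $k$ computes $Y_k$ for each block.

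For any fixed message tuple, averaged over the codebook, the $\ell$ tuples $(Q,U^J,Y^K)$ are i.i.d.\ with the law of the instance. Consider a layer-$j$ codeword whose lower-layer indices are correct and whose own index is wrong. Given the transmitted sequences of $Q$ and $U^{j-1}$, it is independent of the outputs. By the packing lemma \cite{EGK}, successive joint typicality decoding lets user $k$ recover all layers with $\Delta_j\ge\tilde D_k$. The error probability tends to zero and does not depend on the message tuple. A layer with $c_j=0$ has one codeword per prefix and needs no decoding.

Let $W_k$ consist of the layers with $\tilde D_k\le\Delta_j<\tilde D_{k-1}$, where $\tilde D_0=\infty$. Then $W^k$ carries at least $\ell(1-\eta)C_k$ nats.

\emph{Step 3: the source code.} We use the successive refinement theorem for finite alphabets \cite{Rimoldi,EGK}: if the cumulative rate of the first $k$ messages exceeds $I(T;V_k)$ for every $k$, then the distortions $\dist(T,g_k(V_k))$ can be approached.

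Apply it to $\ell'=\lfloor\ell(1-2\eta)/\beta\rfloor$ independent copies of $T$, computed from $\ell'm$ source samples. If $C_k>0$, the cumulative rate per copy is at least
\begin{align*}
\frac{\ell(1-\eta)C_k}{\ell'}>\beta C_k\ge I(T;V_k).
\end{align*}
If $C_k=0$, then $V_k$ is independent of $T$ and a constant reconstruction suffices. As $\ell\to\infty$, the bandwidth ratio $\ell n/(\ell'm)$ tends to a limit no larger than $\beta(b+\eta)/(1-2\eta)$.

\emph{Step 4: concatenation.} Consider two message distributions: the uniform one, and the one produced by the source encoder. Both are independent of the random channel codebook. Under either, and averaged over the codebook, the error probability tends to zero. The average input cost converges in $L^1$ to the cost of the joint code, by the law of large numbers. Some deterministic codebook therefore makes both error probabilities and both cost deviations tend to zero.

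The reconstructed blocks lie in a finite set that does not depend on $\ell$. The average $p$-th power of the error is thus dominated by an average of i.i.d.\ integrable variables, and is uniformly integrable. Decoding errors consequently add a vanishing amount to the distortions.

By the triangle inequality, passing from $T$ back to $S^m$ changes the $L^p$ error by at most $\eta$. Letting $\ell\to\infty$ and then $\eta\to0$ shows that $(\alpha D_1,\ldots,\alpha D_K)\in\hat\cD(\beta b)$.
\end{IEEEproof}

\end{document}
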